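# The Cost of Caching Down to About Five Ninths of the Critical Database Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches at the users lower the load on a shared link, but memory has a price. With $K$ users, $N$ files and a relative memory price $\alpha$, a system with cache size $M$ and worst-case rate $R$ costs $\alpha M+R$. Caching is known to stop paying at a critical database size of about $K^2/(2\alpha)$. We study the least cost below this size, with no restriction on placement or delivery. For $0<\alpha\le1$, we show that it is exactly $(K-1)/2+\alpha N/K$ for all $N$ from $K(5K+1)/(18\alpha)+O(K\log K)$ to $K(K+1)/(2\alpha)$. For six or more users, earlier bounds gave this value only from $K(K-1)/(2\alpha)$ onwards. For every $\alpha>0$, the value is correct to within an additive $\alpha$ over essentially the same range. Consequently, for fixed $\alpha$ and $0\le\rho\le2/9$, the database size at which caching can no longer save more than a fraction $\rho$ of the cost is $(1/2-\rho+o(1))K^2/\alpha$. The constant $5/18$ cannot be lowered past $1/6$, and the gap between the two remains open.

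## I. Introduction

A server can reduce its peak traffic by storing data at its users before their requests are known. Maddah-Ali and Niesen [1] showed that the reduction is much larger when one coded transmission serves several users at once. When there are at least as many files as users, their scheme is optimal among schemes that cache uncoded bits [7], [8]. Coded cache contents can do better [1], [9], and the unrestricted tradeoff between cache size $M$ and rate $R$ is not known in general.

Ajaykrishnan, Prem, Prabhakaran and Vaze [2] proposed measuring a system by the cost $\alpha M+R$. They asked for the *critical database size*, the least number of files for which no scheme is cheaper than having no caches. They showed that it is of order $K^2$, with a constant between $1/2$ and $3/4$ when $\alpha=1$. Ghasemi and Ramamoorthy [3] developed a more general form of their bounding technique. The later bounds of Wang, Saeedi Bidokhti and Wigger [4] and of Yu, Maddah-Ali and Avestimehr [5] imply that the constant is $1/(2\alpha)$. For $\alpha\le1$, the bound in [5] gives the critical size exactly, as $\lceil K(K+1)/(2\alpha)\rceil$.

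These results locate the point where the saving from caching vanishes. We ask how large the saving is before that point. Let $\alpha N\approx cK^2$ with $c<1/2$ and $K$ large. The scheme of [1] with $M=N/K$ costs about $(1/2+c)K$. The best lower bound we know of, from [4], [5], is about $\sqrt{2c}\,K$. These differ for every $c<1/2$. For $K\ge6$, the bounds of [5] prove this scheme optimal only within a fraction $2/(K+1)$ of the critical size.

We prove that the scheme has asymptotically the least cost whenever $5/18\le c\le1/2$. For $\alpha\le1$ it has exactly the least cost, once $N$ exceeds $K(5K+1)/(18\alpha)$ by an explicit $O(K\log K)$ term. The result covers all schemes, including nonlinear ones and those that transmit parts of files nobody requested. On this range, therefore, the lower bound on $\alpha M+R$ in [2] is improved as far as it can be.

The proof adds one family of inequalities to the bound of [4], [5]. In these inequalities each cache decodes two blocks of files, from two sets of request vectors. Decoding the same file in several ways is the idea behind [1, Appendix], [2] and [3]. The closest earlier bound is [5, Theorem 4], which settles the tradeoff for $K\le5$ as $N\to\infty$. We also use the symmetrization of Tian [6], and standard concavity properties of cache entropies of the kind used in [4], [5], [10]. The main step is a weighting of the inequalities under which the terms caused by coding across files cancel.

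Section II gives the model and Section III recalls the achievable costs. Section IV presents the lower bound, starting with an example. Section V applies it to the database size at which a given saving is lost, and Section VI describes what remains open. The proofs are in the Appendix.

## II. System Model

We use the model of [1], with $N\ge K\ge2$. A server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits. User $k$ stores an arbitrary function $Z_k$ of the files, of at most $MF$ bits. For a request vector $d=(d_1,\dots,d_K)$, the server broadcasts an arbitrary function $X_d$ of the files, of at most $RF$ bits. User $k$ must recover $W_{d_k}$ from $(Z_k,X_d)$. Entropies are measured in files. We write $[j]=\{1,\dots,j\}$ and $W_{[j]}=(W_1,\dots,W_j)$, and likewise for other variables.

**Definition 1.** A pair $(M,R)$ is *achievable* if, for every $\varepsilon>0$ and all large $F$, some scheme with these parameters has error probability below $\varepsilon$ for every request vector. Let $R^*(M)$ be the infimum of the rates achievable with cache size $M$. The *least cost* at price $\alpha>0$ is
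$$C_\alpha\triangleq\inf_{M\ge0}\big(\alpha M+R^*(M)\big).\tag{1}$$

Two standard conventions apply throughout.

First, we assume that joint entropies are unchanged when users and files are relabelled, with the request vectors relabelled accordingly. This loses nothing: split each file into $N!\,K!$ parts and apply a different relabelling of the scheme to each part [6, Proposition 3.1].

Second, we write $H(W_{d_k}\mid Z_k,X_d)=0$. By Fano's inequality the true value tends to zero as $\varepsilon\to0$ and $F\to\infty$. These terms enter our bounds with coefficients that do not depend on $\varepsilon$ or $F$, so they disappear in the limit.

## III. Caching Strategies

For $t\in\{0,\dots,K\}$, the coded caching scheme of [1] stores each bit at $t$ users and makes each transmitted bit useful to $t+1$ users. It achieves
$$(M,R)=\left(\frac{tN}{K},\ \frac{K-t}{t+1}\right).\tag{2}$$
The choice $t=0$ uses no cache and costs $K$. The choices $t=1$ and $t=2$ give
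$$C_\alpha\le\frac{K-1}{2}+\frac{\alpha N}{K},\tag{3}$$
$$C_\alpha\le\frac{K-2}{3}+\frac{2\alpha N}{K}.\tag{4}$$
Comparing these three costs shows that (3) can be an equality only if
$$\frac{K(K+1)}{6}\le\alpha N\le\frac{K(K+1)}{2}.$$

## IV. Lower Bound on $R^*(M)$

### A. Known Bounds

Let $v_s\triangleq I(W_s;Z_{[s]}\mid W_{[s-1]})$. Revealing caches and requested files one user at a time gives, for $j,s\in[K]$,
$$R\ge\sum_{s=1}^{j}(1-v_s),\qquad v_s\le\frac{sM}{N-s+1}.\tag{5}$$
These inequalities are from [4], [5], and the Appendix rederives them.

A special case of [5, Theorem 2] states that if $j\in[K]$, $\theta\in[0,1]$ and $\binom j2+\theta j\le N$, then
$$R^*(M)\ge j-1+\theta-\left(\binom j2+\theta j\right)\frac MN.\tag{6}$$
With $j=K$, this shows that (3) is an equality when $\alpha\le1$ and $\binom K2\le\alpha N\le\binom{K+1}2$.

To extend this range we need a flatter bounding line through the point $(N/K,(K-1)/2)$. The flatter lines in (6) all miss that point. For $K\ge6$, so do the lines of [5, Theorem 4].

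### B. An Example with Six Users

**Example 1.** Let $K=6$ and $N=6L$. Divide the files into blocks $B_1,\dots,B_6$ of $L$ files each, and put $B_7=B_1$. Let $\mathbf X$ consist of $L$ signals, in the $\ell$-th of which each user $k$ requests the $\ell$-th file of $B_k$. Define $\mathbf Y$ in the same way, with $B_{k+1}$ in place of $B_k$. Then
$$\begin{aligned}
H(Z_k\mid B_{[k-1]})&\ge H(Z_k\mid\mathbf X,B_{[k-1]})\\
&\overset{(a)}{=}H(B_k\mid\mathbf X,B_{[k-1]})+H(Z_k\mid\mathbf X,B_{[k]})\\
&\overset{(b)}{\ge}H(B_k\mid\mathbf X,B_{[k-1]})+H(B_{k+1}\mid\mathbf X,\mathbf Y,B_{[k]}).
\end{aligned}$$
Here (a) holds because $(Z_k,\mathbf X)$ determines $B_k$. In (b) we condition on $\mathbf Y$ and use that $(Z_k,\mathbf Y)$ determines $B_{k+1}$.

Now sum over $k$. By the chain rule, the right side sums to
$$H(B_{[6]}\mid\mathbf X)+H(B_{[6]}\mid\mathbf X,\mathbf Y,B_1)\ge(6L-LR)+(5L-2LR).$$
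The files are independent, so $I(Z_k;B_{[k-1]})\ge(k-1)Lv_1$. The left side therefore sums to at most $6M-15Lv_1$. Hence
$$3R\ge11-\frac{36M}{N}+15v_1.\tag{7}$$

Coding across files can make $v_1$ small, which weakens (7). But a small $v_1$ strengthens (5), which for $j=5$ gives
$$R\ge5-v_1-\frac{14M}{N-4}.$$
Adding $15$ times this inequality to (7) eliminates $v_1$:
$$R\ge\frac{43}{9}-\frac{41}{3}\cdot\frac{M}{N-4}.$$
As $N\to\infty$, this bound is tight at $M=N/6$. Its coefficient of $M/N$ is $41/3$, whereas the flattest line in (6) through the same point has coefficient $15$. $\square$

### C. General Lower Bound

In general we apply the argument of Example 1 after conditioning on $s$ caches, and we average over $s$ with weights proportional to $K-s$. Put
$$\sigma\triangleq\frac{K(5K+1)}{18},\qquad \Delta\triangleq\frac49K(4+\ln K),\qquad n\triangleq N-K+1.$$

**Theorem 1.** Let $N\ge K\ge2$, and let $(M,R)$ be achievable.

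(i) If $\alpha>0$ and $\sigma\le\alpha n\le K(K+1)/2$, then
$$\alpha M+R\ge\frac{K-1}{2}+\frac{\alpha n}{K}.\tag{8}$$

(ii) If $0<\alpha\le1$ and $\dfrac{\sigma}{\alpha}+\Delta\le N\le\dfrac{K(K+1)}{2\alpha}$, then
$$\alpha M+R\ge\frac{K-1}{2}+\frac{\alpha N}{K}.\tag{9}$$

The proof is in the Appendix. For $K=6$, part (i) lowers the coefficient $41/3$ of Example 1 to $31/3$. Combining the theorem with (3) gives the following.

**Corollary 1.** Under the hypotheses of (i), the right side of (3) exceeds $C_\alpha$ by less than $\alpha$. Under the hypotheses of (ii),
$$C_\alpha=\frac{K-1}{2}+\frac{\alpha N}{K}.$$
If, in addition, $\alpha<1$ and both inequalities on $N$ in (ii) are strict, then $N/K$ is the only optimal cache size.

For the last statement, apply (9) at the prices $\alpha\pm\eta$ for a small $\eta>0$. A cache size $M$ that is optimal at price $\alpha$ must then satisfy $\pm\eta(M-N/K)\ge0$.

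Taking $\alpha=1$ in (ii), and using (6) when $N>\binom{K+1}2$, also gives
$$R^*(N/K)=\frac{K-1}{2}\qquad\text{for all }N\ge\sigma+\Delta.$$
The bound (6) alone needs $N\ge K(K-1)/2$ for this conclusion.

**Example 2.** Let $K=100$ and $\alpha=1$, so that the critical size is $5050$. The bound (6) shows that $C_1=49.5+N/100$ for $4950\le N\le5050$. Corollary 1 shows this for $3166\le N\le5050$. $\square$

## V. Critical Database Size for a Given Saving

An operator may consider caches worthwhile only if they save a fixed fraction of the cost. This suggests the following extension of the definition in [2].

**Definition 2.** For $0\le\rho<1$, let $N_\rho(\alpha,K)$ be the least $N\ge K$ for which $C_\alpha\ge(1-\rho)K$.

The critical size of [2] is $N_0(\alpha,K)$. For fixed $\alpha$ and $\rho$, inequality (5) with $j=\lceil(1-\rho)K\rceil$ gives
$$N_\rho(\alpha,K)\le\left(\frac12-\rho+\frac{\rho^2}{2}+o(1)\right)\frac{K^2}{\alpha}.$$
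The next three lemmas remove the term $\rho^2/2$ when $\rho\le2/9$, and show that the result is tight. Lemma 1 comes from the achievable cost (3). Lemmas 2 and 3 come from the two parts of Theorem 1. Write
$$N^\circ\triangleq\left\lceil\frac1\alpha\left(\frac{K(K+1)}{2}-\rho K^2\right)\right\rceil.$$

**Lemma 1.** For $\alpha>0$ and $0\le\rho<1$, we have $N_\rho(\alpha,K)\ge N^\circ$.

**Lemma 2.** For $\alpha>0$ and $0\le\rho\le2/9$, we have $N_\rho(\alpha,K)\le N^\circ+K-1$.

**Lemma 3.** For $0<\alpha\le1$ and $0\le\rho\le\dfrac29-\dfrac{4(3+\ln K)}{9K}$, we have $N_\rho(\alpha,K)=N^\circ$.

**Example 3.** Let $K=100$, $\alpha=1$ and $\rho=0.15$. The bound of [2, Theorem 1] gives $N_\rho\le5419$, and (6) gives $N_\rho\le3655$. By Lemma 3, the exact value is $3550$. $\square$

Lemmas 1 and 2 determine the constant in front of $K^2$.

**Theorem 2.** For every $\alpha>0$ and $0\le\rho\le2/9$,
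$$\lim_{K\to\infty}\frac{N_\rho(\alpha,K)}{K^2}=\frac1\alpha\left(\frac12-\rho\right).$$

## VI. Discussion

For many users, we have found the least cost of caching from about five ninths of the critical database size up to the critical size. The answer is exact for $\alpha\le1$ and within an additive $\alpha$ otherwise. On this range the saving falls linearly with the number of files, and it is attained by storing each bit at exactly one user.

We have not located the lower end of this linear range. In units of $K^2/\alpha$, it was known to lie between $1/6$ and $1/2$, and Theorem 1 places it between $1/6$ and $5/18$. Equivalently, the formula of Theorem 2 holds for $\rho\le2/9$, and by (4) it fails for $\rho>1/3$. The values in between remain open.

## Appendix

### Proof of Theorem 1

**Step 1: Basic properties.** For $0\le s\le K$ and $0\le p\le N$, define
$$g_s(p)\triangleq H(Z_{[s]}\mid W_{[N-p]}),\qquad R_s\triangleq H(X_{(1,\dots,K)}\mid Z_{[s]},W_{[s]}).$$
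Thus $g_s(p)$ is the entropy of $s$ caches when $p$ files are unknown. We have $g_0(p)=g_s(0)=0$ and $g_s(p)\le sM$.

By symmetry and the independence of the files,
$$g_s(p)-g_s(p-1)=I(W_N;Z_{[s]},W_{[N-p]}).$$
This is nonincreasing in $p$, so $g_s$ is concave.

For $s\ge1$, the increment at $p=N-s+1$ equals $v_s$. Hence
$$e_s(p)\triangleq g_s(p)-pv_s$$
is nondecreasing on $0\le p\le N-s+1$. It rises from $0$ to $E_s\triangleq e_s(N-s+1)$. The fact that $E_s\ge0$ gives the second inequality in (5).

By symmetry, $g_{s+1}(p)-g_s(p)=H(Z_{s+1}\mid Z_{[s]},W_{[N-p]})$ is nonincreasing in $s$. This gives Han's inequality,
$$\frac{g_{s+1}(p)}{s+1}\le\frac{g_s(p)}{s},\qquad1\le s<K.\tag{10}$$

Finally, $R\ge R_0$ and $R_s\ge0$. Since user $s$ decodes $W_s$, for $s\in[K]$ we have
$$R_{s-1}\ge H(X_{(1,\dots,K)},W_s\mid Z_{[s]},W_{[s-1]})=1-v_s+R_s.\tag{11}$$
Iterating (11) gives the first inequality in (5).

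**Step 2: Using each cache twice.** Let $0\le s<K$ and $m=K-s$. Let $L\ge0$ be an integer with $mL\le N-s$. We claim that
$$3LR_s\ge(2m-1)L-\sum_{i=1}^{m}g_{s+1}(iL)+\sum_{i=1}^{m-2}g_s(iL),\tag{12}$$
where an empty sum is zero.

The claim is trivial for $L=0$. Otherwise, divide the last $mL$ files into blocks $B_1,\dots,B_m$ of $L$ files each. Put $B_{m+1}=B_1$ and $V=(Z_{[s]},W_{[N-mL]})$.

We use $2L$ request vectors. In all of them, each user $k\le s$ requests file $k$. In the $\ell$-th signal of $\mathbf X$, user $s+i$ requests the $\ell$-th file of $B_i$. In the $\ell$-th signal of $\mathbf Y$, that user requests the $\ell$-th file of $B_{i+1}$. Each vector has distinct entries, and $V$ contains $(Z_{[s]},W_{[s]})$. By symmetry, each signal therefore has entropy at most $R_s$ given $V$.

For $i\in[m]$, let $p=(m-i+1)L$. As in Example 1,
$$\begin{aligned}
g_{s+1}(p)-g_s(p)&=H(Z_{s+i}\mid V,B_{[i-1]})\\
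&\ge H(B_i\mid V,\mathbf X,B_{[i-1]})+H(Z_{s+i}\mid V,\mathbf X,B_{[i]})\\
&\ge H(B_i\mid V,\mathbf X,B_{[i-1]})+H(B_{i+1}\mid V,\mathbf X,\mathbf Y,B_{[i]}).
\end{aligned}$$
Summing over $i$ gives
$$\begin{aligned}
\sum_{i=1}^m\big[g_{s+1}(iL)-g_s(iL)\big]
&\ge H(B_{[m]}\mid V,\mathbf X)+H(B_{[m]}\mid V,\mathbf X,\mathbf Y,B_1)\\
&\ge H(B_{[m]}\mid V)+H(B_{[m]}\mid V,B_1)-3LR_s.
\end{aligned}$$
The last two entropies equal $mL-g_s(mL)$ and $(m-1)L-g_s((m-1)L)$. Rearranging proves (12).

**Step 3: Averaging over $s$.** We would like to take $L=n/(K-s)$, which need not be an integer. Let $U$ be uniform on $[0,1)$, and set
$$L_s=\left\lfloor\frac{n}{K-s}+U\right\rfloor,\qquad0\le s<K.$$
With $m=K-s$, these integers satisfy
$$\mathbb E L_s=\frac nm,\qquad mL_s\le n+m-1=N-s,\qquad L_0\le L_1\le\dots\le L_{K-1}.$$

Fix a starting index $a\in\{0,\dots,K-1\}$ and let $J=K-a$. Apply (12) with $L=L_s$, multiply by $m^2/n$, take the expectation, and sum over $s=a,\dots,K-1$. Collecting the terms that contain the same $g_s$ gives
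$$\sum_{s=a}^{K-1}3(K-s)R_s\ge\sum_{m=1}^{J}m(2m-1)-\sum_{s=a+1}^{K}T_s+T',\tag{13}$$
where, again with $m=K-s$,
$$T_s=\frac1n\,\mathbb E\left[(m+1)^2\sum_{i=1}^{m+1}g_s(iL_{s-1})-m^2\sum_{i=1}^{m-2}g_s(iL_s)\right],
\qquad
T'=\frac{J^2}{n}\,\mathbb E\sum_{i=1}^{J-2}g_a(iL_a).$$

Every argument of $g_s$ in $T_s$ is at most $N-s+1$. Substitute $g_s(p)=pv_s+e_s(p)$. The linear part contributes
$$\frac{(m+1)^2(m+2)-m(m-1)(m-2)}{2}\,v_s=\frac{7m^2+3m+2}{2}\,v_s.$$

For the other part, first suppose $m\ge2$. Since $e_s$ is nondecreasing and $L_{s-1}\le L_s$, each $i\le m-2$ satisfies
$$(m+1)^2e_s(iL_{s-1})-m^2e_s(iL_s)\le(2m+1)E_s.$$
Each of the three remaining terms is at most $(m+1)^2E_s$. The total is at most $\gamma_mE_s$, where
$$\gamma_m\triangleq5m^2+3m+1=(m-2)(2m+1)+3(m+1)^2.$$
For $m=0$ and $m=1$ the totals are at most $E_s$ and $8E_s$, so the same bound holds. Therefore
$$T_s\le\frac{7m^2+3m+2}{2}\,v_s+\gamma_m\frac{E_s}{n}.\tag{14}$$

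On the left of (13), use
$$R_s\le R_a-(s-a)+\sum_{j=a+1}^{s}v_j,$$
which follows from (11). The coefficient of $R_a$ becomes $\Omega\triangleq\frac32J(J+1)$. Each $v_s$ with $s>a$ acquires the further coefficient $\frac32m(m+1)$, and
$$\frac{7m^2+3m+2}{2}+\frac{3m(m+1)}{2}=\gamma_m.$$
So $v_s$ and $E_s/n$ end up with the same coefficient. The weights were chosen for this purpose.

The constant terms add up to
$$\sum_{m=1}^{J}m\big(3(J-m)+2m-1\big)=\Omega\,\frac{7J-4}{9}.$$
Divide by $\Omega$, and use (11) once more to pass from $R_a$ to $R$. With $q_s\triangleq\gamma_{K-s}/\Omega$, we obtain
$$R\ge a+\frac{7J-4}{9}-\sum_{s\le a}v_s-\sum_{s>a}q_s\left(v_s+\frac{E_s}{n}\right)+\frac{T'}{\Omega}.\tag{15}$$

For $s>a$ we have $\gamma_{K-s}\le5J(J+1)$, so $q_s\le10/3$. The formulas for sums of powers give
$$\sum_{s>a}q_s=\frac{2(5J^2-3J+1)}{9(J+1)},\qquad\sum_{s>a}(s-a)q_s=\frac{J(5J+1)}{18}.\tag{16}$$

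**Step 4: Part (i).** Take $a=0$, so that $T'=0$. Since $n\le N-s+1$,
$$v_s+\frac{E_s}{n}\le\frac{g_s(N-s+1)}{n}\le\frac{sM}{n}.$$
Then (15) and (16) give
$$R\ge\frac{7K-4}{9}-\frac{\sigma M}{n}=\frac{K-1}{2}+\sigma\left(\frac1K-\frac Mn\right).$$
By (5) with $j=K$, the last expression remains a lower bound on $R$ when $\sigma$ is replaced by $\binom{K+1}2$. Taking convex combinations, it is a lower bound for every coefficient between these two. The coefficient $\alpha n$ gives (8).

**Step 5: Replacing $n$ by $N$.** For $s\in[K]$, define
$$\mu_s=\frac{g_s(N-s+1)}{s(N-s+1)},\qquad\delta_s=\frac{E_s}{s(N-s+1)}\ge0.$$
Then $\mu_1\le M/N$, and
$$v_s=s(\mu_s-\delta_s),\qquad v_s+\frac{E_s}{n}=s\mu_s+\frac{s(K-s)}{n}\,\delta_s.$$
For $1\le s<K$, inequality (10) and the identity $g_s(N-s)=g_s(N-s+1)-v_s$ give
$$\mu_{s+1}\le\frac{g_s(N-s)}{s(N-s)}=\mu_s+\frac{\delta_s}{N-s}.\tag{17}$$

Concavity and the inequality in (17) show that $g_a(p)\ge pa\mu_{a+1}$ for $p\le N-a$. This is trivial when $a=0$. It follows that
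$$\frac{T'}{\Omega}\ge b\,\mu_{a+1},\qquad b\triangleq\frac{a(J-1)(J-2)}{3(J+1)}.$$
Substituting these relations and $q_s\le10/3$ in (15), we get
$$R\ge a+\frac{7J-4}{9}-\sum_{s=1}^{K}c_s\mu_s+\sum_{s\le a}s\delta_s-\frac{10}{3n}\sum_{s>a}s(K-s)\delta_s.\tag{18}$$
Here $c_s=s$ for $s\le a$, $c_{a+1}=(a+1)q_{a+1}-b$, and $c_s=sq_s$ for $s>a+1$.

We next bound the tail sums $\tau_{a,s}\triangleq\sum_{j>s}c_j$. Let $Q=\sum_{s>a}sq_s$. By (16) and $a+J=K$,
$$Q\le\frac{J(5J+1)+20aJ}{18}\le2\sigma,$$
$$\tau_{a,a}=Q-b=\frac{J(5J+1)}{18}+\frac{a(7J-4)}{9}>0,$$
$$\sigma_a\triangleq\tau_{a,0}=\binom{a+1}{2}+\tau_{a,a}=\sigma+\frac29aK\le2\sigma.$$
For $s\le a$, the sum $\tau_{a,s}$ lies between $\tau_{a,a}$ and $\sigma_a$. For $s>a$, it lies between $0$ and $Q$. Thus
$$0\le\tau_{a,s}\le2\sigma,\qquad1\le s<K.\tag{19}$$

Summation by parts and (17) now give
$$\sum_{s=1}^Kc_s\mu_s=\sigma_a\mu_1+\sum_{s=1}^{K-1}\tau_{a,s}(\mu_{s+1}-\mu_s)\le\sigma_a\frac MN+\sum_{s=1}^{K-1}\frac{\tau_{a,s}\,\delta_s}{N-s}.$$
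Since $a+(7J-4)/9=(K-1)/2+\sigma_a/K$, inequality (18) becomes
$$R\ge\frac{K-1}{2}+\sigma_a\left(\frac1K-\frac MN\right)+\sum_{s=1}^{K-1}D_{a,s}\,\delta_s,\tag{20}$$
where
$$D_{a,s}=s\,\mathbf 1\{a\ge s\}-\frac{10s(K-s)}{3n}\,\mathbf 1\{a<s\}-\frac{\tau_{a,s}}{N-s}.$$

We also allow $a=K$. In that case set $c_s=s$ for all $s$, so that $\sigma_K\triangleq\tau_{K,0}=\binom{K+1}2$. Then (20) follows from $R\ge\sum_{s=1}^K(1-v_s)$ by the same summation by parts, after dropping the term $K\delta_K\ge0$. The bound (19) still holds, because $\binom{K+1}2-1\le2\sigma$ is equivalent to $K^2-7K+18\ge0$.

**Step 6: Part (ii).** We average (20) over a random starting index $A$. For $1\le s<K$, let
$$p_s=\min\left\{1,\ \frac{2\alpha}{s}+\frac{12\alpha(K-s)}{K^2}\right\}.$$
This sequence is nonincreasing, so some random variable $A\in\{0,\dots,K-1\}$ has $\Pr(A\ge s)=p_s$. Its mean satisfies
$$\mathbb EA=\sum_{s=1}^{K-1}p_s\le2\alpha(1+\ln K)+6\alpha=2\alpha(4+\ln K).$$
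By the hypotheses of (ii),
$$\mathbb E\sigma_A\le\sigma+\alpha\Delta\le\alpha N\le\sigma_K.$$
Now replace $A$ by $K$ with a suitable probability, independently of its value, so that $\mathbb E\sigma_A=\alpha N$. We still have $\Pr(A\ge s)\ge p_s$.

Since $\Delta\ge K$, for every $s<K$ we have $N-s\ge n\ge\sigma/\alpha$. Together with (19) and $\sigma\ge5K^2/18$, this gives
$$\frac{\tau_{A,s}}{N-s}\le2\alpha,\qquad\frac{10}{3n}\le\frac{12\alpha}{K^2}.$$
We check that $\mathbb ED_{A,s}\ge0$ in each of three cases.

* If $p_s<1$, then $\mathbb ED_{A,s}\ge sp_s-12\alpha s(K-s)/K^2-2\alpha=0$.
* If $p_s=1$ and $s\ge2$, then $A\ge s$ always, so $\mathbb ED_{A,s}\ge s-2\alpha\ge0$.
* If $p_s=1$ and $s=1$, then $A\ge1$ always and $\tau_{A,1}=\sigma_A-1$. Hence $\mathbb ED_{A,1}=1-(\alpha N-1)/(N-1)\ge0$.

The numbers $\delta_s$ are nonnegative and do not depend on $A$. Taking the expectation of (20) therefore gives
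$$R\ge\frac{K-1}{2}+\alpha N\left(\frac1K-\frac MN\right),$$
which is (9). $\square$

### Proof of Lemmas

Let $\lambda=\binom{K+1}2-\rho K^2$. Then $N^\circ=\lceil\lambda/\alpha\rceil$ and
$$\frac{K-1}{2}+\frac{\lambda}{K}=(1-\rho)K,\qquad\lambda-\sigma=\left(\frac29-\rho\right)K^2+\frac49K.\tag{21}$$

*Proof of Lemma 1.* If $N<N^\circ$, then $\alpha N<\lambda$. By (3) and (21), $C_\alpha<(1-\rho)K$. $\square$

*Proof of Lemma 2.* By (21), $\sigma\le\lambda\le\binom{K+1}2$. Take $N=N^\circ+K-1$, so that $n=N^\circ$, and let $\alpha'=\lambda/n\le\alpha$. Theorem 1(i) at price $\alpha'$ gives
$$C_\alpha\ge C_{\alpha'}\ge\frac{K-1}{2}+\frac\lambda K=(1-\rho)K.\qquad\square$$

*Proof of Lemma 3.* The hypothesis on $\rho$ and (21) give $\lambda\ge\sigma+\Delta$. Take $N=N^\circ$ and $\alpha'=\lambda/N\le\alpha\le1$. Then $N\ge K$ and
$$\sigma+\alpha'\Delta\le\alpha'N\le\binom{K+1}{2}.$$
Theorem 1(ii) at price $\alpha'$ gives $C_\alpha\ge C_{\alpha'}\ge(1-\rho)K$. So $N_\rho(\alpha,K)\le N^\circ$, and Lemma 1 gives equality. $\square$
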